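# Balanced Vertex k-Separators and Pathwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—A balanced vertex $k$-separator of a graph is a set of vertices whose removal leaves $k$ pairwise non-adjacent classes with sizes differing by at most $q$. We ask which structural parameter governs the size of these separators in the worst case, when balance may be measured on any subset of the vertices. For separators that only bound the size of each side, the answer is treewidth. We show that for balanced separators it is pathwidth, up to a polylogarithmic factor. For fixed $k$ and $q$, every graph of pathwidth $p$ has worst-case separator size between $\Omega(p/\log^2 p)$ and $O(p)$ as $p$ grows. We also show that a polylogarithmic loss cannot be avoided: for infinitely many $p$, there is a line graph of a tree for which this size is $O(p\log\log p/\sqrt{\log p})$.**

## I. Introduction

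Vertex separator problems ask for a small set of vertices whose deletion breaks a graph $G=(V,E)$ into pieces of controlled size. When the control is an upper bound on each side, the relevant structure is well understood. For every $W\subseteq V$, one can delete at most $\mathrm{tw}(G)+1$ vertices and leave two non-adjacent sides with at most $2|W|/3$ vertices of $W$ each, where $\mathrm{tw}$ denotes treewidth. For the worst set $W$, this is optimal up to a constant factor (see [9]).

Cornaz et al. [5] study a stricter requirement, motivated by sharing the variables of a system of equations among $k$ processors. In their *Balanced Vertex $k$-Separator Problem* (BVKSP), the class sizes must agree up to an additive tolerance. Let $k\ge2$ and $q\ge0$ be integers, and let $W\subseteq V$. We call $V_0\subseteq V$ a *balanced separator for $W$* if $V\setminus V_0$ has a partition into pairwise non-adjacent, possibly empty classes $V_1,\dots,V_k$ such that
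$$|V_i\cap W|-|V_j\cap W|\le q\qquad\text{for all } i,j\in\{1,\dots,k\}.$$
The BVKSP is the case $W=V$. Its optimum alone says little about structure, since adding $(k-1)|V|$ isolated vertices brings it to zero. As is done for treewidth, we therefore take the worst case over the set of vertices that carry load:
$$\beta_{k,q}(G)=\max_{W\subseteq V}\ \min\{|V_0| : V_0\text{ is a balanced separator for }W\}.$$
What does $\beta_{k,q}$ measure?

The closest earlier work concerns the isoperimetric peak, which is the maximum over $a$ of the smallest neighborhood of a set of $a$ vertices. It is a lower bound on the pathwidth $\mathrm{pw}(G)$, and it has been estimated for complete trees [1], [3]. Bharadwaj and Chandran [1] deduce from the excluded forest theorem that large pathwidth forces a minor with a large peak. Groenland et al. [7] prove that a graph of treewidth $t-1$ and pathwidth at least $th+2$ contains a subdivided complete binary tree of height $h+1$, and that this is tight up to a constant factor. Thus treewidth and binary trees certify, in general, only a quantity of order $\sqrt{\mathrm{pw}(G)}$.

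We obtain a nearly linear relation. There is an absolute constant $C$ such that, for all $G$, $k$ and $q$,
$$\frac{\mathrm{pw}(G)}{C\log^2(\mathrm{tw}(G)+2)}-q-1\ \le\ \beta_{k,q}(G)\ \le\ k\,(3\,\mathrm{pw}(G)+1).\tag{1}$$
Recall that $\mathrm{tw}(G)\le\mathrm{pw}(G)$. Complete graphs show that a term linear in $q$ is needed on the left, and long paths show that a factor of order $k$ is needed on the right.

Unlike the relation for treewidth, (1) cannot be made linear. There are an absolute constant $C'$ and line graphs of trees $G$, of arbitrarily large pathwidth $p$, such that for all $k$ and $q$,
$$\beta_{k,q}(G)\le C'k\,\frac{p\log\log p}{\sqrt{\log p}}.\tag{2}$$

Section II proves the easy upper bound in (1). Section III proves the lower bound, through a structure theorem for graphs of large pathwidth. Section IV gives the construction for (2). We first fix some notation.

Graphs are finite and simple, logarithms are in base 2, and disjoint paths are vertex-disjoint. For $Z\subseteq V$, let $N(Z)$ be the set of vertices outside $Z$ with a neighbor in $Z$. Put $\tilde N(Z)=Z\cup N(Z)$ and $f(Z)=|N(Z)|$. The function $f$ is submodular.

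A *$p$-sweep from $Z$ to $Y$* is a sequence $Z=Y_0\supseteq\dots\supseteq Y_t=Y$ in which each step removes at most one vertex and $f(Y_i)\le p$ for all $i$. By [10], $\mathrm{pw}(G)$ is the least $p$ for which there is a $p$-sweep from $V$ to $\emptyset$.

A *separation* of a graph $H$ is a partition $(A,S,B)$ of its vertices into possibly empty sets, with no edge between $A$ and $B$. A set $X$ is *$\alpha$-linked in $H$* if every separation of $H$ satisfies
$$\min(|X\setminus A|,|X\setminus B|)\le\alpha|S|.$$
This property passes to subsets of $X$ and to supergraphs of $H$.

## II. Upper bound

Call $G$ *$t$-divisible* if, for every $W\subseteq V$ and every integer $0\le a\le|W|$, there is a set $Y$ with $|Y\cap W|=a$ such that at most $t$ vertices cover all edges leaving $Y$. Induced subgraphs inherit this property.

*Proposition 1:* Every graph $G$ is $\mathrm{pw}(G)$-divisible. If $G$ is $t$-divisible, then $\beta_{k,q}(G)\le k(3t+1)$.

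*Proof:* Some set $Y$ of an optimal sweep has exactly $a$ vertices of $W$, and $N(Y)$ covers the edges leaving it.

For the second statement, let $b=\lfloor|W|/k\rfloor$. If $b<2t$, take $V_0=W$. Otherwise, for $i=1,\dots,k-1$, choose in the current graph a set $Y$ with $b-t$ vertices of $W$ and a cover $S$ of size at most $t$. Set $V_i=Y\setminus S$, put $S$ into $V_0$, and delete $Y\cup S$. Each round deletes at most $b$ vertices of $W$. Let $V_k$ be what remains.

Every class has at least $b-2t$ vertices of $W$. Move vertices of $W$ into $V_0$ until each class has exactly that many. At most $|W|-k(b-2t)\le k(2t+1)$ vertices are moved. ∎

## III. Lower bound

We show that a graph of large pathwidth contains many disjoint subgraphs of almost the same pathwidth, attached to a linked set. Iterating this gives a set $W$ that is expensive to balance.

### A. Tight sets

For $Y\subseteq Z\subseteq V$, let $\rho_Z(Y)=\min\{f(U):Y\subseteq U\subseteq Z\}$.

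*Proposition 2:*

(a) The graph $G[\tilde N(Z)\setminus Y]$ contains $\rho_Z(Y)$ disjoint paths from $N(Z)$ to $N(Y)$.

(b) Let $X$ be $\alpha$-linked in $H$, and let $T_v\ni v$, for $v\in X$, be disjoint connected sets of $H$. Any subset of $\bigcup T_v$ with at most $\mu$ vertices in each $T_v$ is $\mu(\alpha+1)$-linked in $H$.

*Proof:* (a) Let $S\subseteq\tilde N(Z)\setminus Y$ meet all such paths, and let $U$ be the set reachable from $Y$ in $G[\tilde N(Z)]-S$. Then $Y\subseteq U\subseteq Z$ and $N(U)\subseteq S$. Apply Menger's theorem.

(b) If, say, $|X\setminus A|\le\alpha|S|$, then all but at most $(\alpha+1)|S|$ of the sets $T_v$ lie inside $A$. ∎

Call $Z$ *$p$-tight* if every $p$-sweep from $Z$ ends at a set $Y$ with $f(Y)\ge f(Z)$. A $p$-tight set is $p'$-tight for every $p'\le p$. Call $Z$ *solid* if $N(Z)$ is 2-linked in $G[\tilde N(Z)]$.

The next proposition, and the second half of the proof of Proposition 4, follow Diestel's proof [6] of the excluded forest theorem of [2]. The first half adapts the usual decomposition along sparse cuts (see [4]) so that tightness is retained.

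*Proposition 3:* If $Z$ is $p$-tight and there is a $p$-sweep from $Z$ to $Y$, then $\rho_Z(Y)=f(Z)$.

*Proof:* Let $(Y_i)$ be the sweep, and let $U$ attain $\rho_Z(Y)$. Then
$$f(Y_i\cup U)\le f(Y_i)+f(U)-f(Y_i\cap U)\le f(Y_i).$$
So $(Y_i\cup U)$ is a $p$-sweep from $Z$ to $U$, and $f(U)\ge f(Z)$. ∎

*Proposition 4:* Let $Z$ be $p$-tight, and let $m_v$, for $v\in N(Z)$, be positive integers with sum $s\le p/3$. Then there exist:

- disjoint, pairwise non-adjacent subsets of $Z$, called *parts*, each solid and $(p-3s)$-tight;
- disjoint connected sets $T_v$ with $v\in T_v\subseteq Z\cup\{v\}$, for $v\in N(Z)$, which avoid the parts, and such that at least $m_v$ vertices of $T_v$ have a neighbor in some part.

*Proof:* First suppose that all $m_v$ equal 1, and use induction on $s=f(Z)$. If $Z$ is solid, take it as the only part, with $T_v=\{v\}$. Otherwise $G[\tilde N(Z)]$ has a separation $(A,S,B)$ in which both $|N(Z)\setminus A|$ and $|N(Z)\setminus B|$ exceed $2|S|$. Put $Y_1=Z\cap A$, $Y_2=Z\cap B$ and $a=|N(Z)\setminus A|$. Then
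$$f(Y_1)\le s-a+|S|<s-a/2,\qquad f(Y_2)\le a+|S|<3a/2.$$
These inequalities and their symmetric versions give, for $i=1,2$,
$$f(Y_i)<s,\qquad f(Y_{3-i})\le3(s-f(Y_i)).\tag{3}$$

Let $p_i=p-3s+3f(Y_i)$, so that $p_i\ge3f(Y_i)$. Among the ends of $p_i$-sweeps from $Y_i$, choose $Z_i$ minimizing $f$. Then $Z_i$ is $p_i$-tight and $f(Z_i)\le f(Y_i)$. Induction applies to $Z_i$ and yields parts that are $(p-3s)$-tight.

Starting from $Z$, remove the vertices of $S\cap Z$, then sweep $Y_1$ to $Z_1$, and then sweep $Y_2$ to $Z_2$. In the three stages, $f$ is at most $s+|S|$, $p_1+f(Y_2)$ and $f(Y_1)+p_2$, respectively. By (3) and $|S|<s/2$, this is a $p$-sweep. Propositions 2 and 3 give disjoint paths from all vertices of $N(Z)$ to $N(Z_1)\cup N(Z_2)$, avoiding $Z_1\cup Z_2$. If the path from $v$ ends at $v'$, choose $i$ with $v'\in N(Z_i)$, and extend the path by the set $T_{v'}$ obtained for $Z_i$. This defines $T_v$.

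For general multiplicities, use induction on $s-f(Z)$. Suppose $m_v\ge2$. Let $Y$ be inclusion-minimal among the ends of $p$-sweeps from $Z$ with $f(Y)=f(Z)$. Propositions 2 and 3 give disjoint paths, avoiding $Y$, that join each $u\in N(Z)$ to a vertex $u'\in N(Y)$. Choose a neighbor $y\in Y$ of $v'$, and let $Z'=Y\setminus\{y\}$.

Since $N(Z')\subseteq N(Y)\cup\{y\}$ and $f(Z)+1\le p$, the sweep extends to $Z'$. By tightness of $Z$ and minimality of $Y$, every $p$-sweep from $Z'$ ends with $f\ge f(Z)+1$. Hence $N(Z')=N(Y)\cup\{y\}$, and $Z'$ is $p$-tight.

Apply induction to $Z'$ with multiplicity $m_v-1$ at $v'$, multiplicity 1 at $y$, and multiplicity $m_u$ at every other $u'$. Extend the path from each $u$ by $T_{u'}$, and the path from $v$ also by $T_y$. ∎

### B. A structure theorem

An *$n$-fan* in $G$ consists of disjoint connected sets $H_1,\dots,H_n$ and *roots* $r_i\in H_i$, such that $\{r_1,\dots,r_n\}$ is 16-linked in $G-\bigcup_i(H_i\setminus\{r_i\})$.

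*Proposition 5:* There is an absolute constant $C_1$ with the following property. Every connected graph $G$ with $\mathrm{pw}(G)\ge900$ contains, for some power of two $n\ge4$, an $n$-fan such that
$$\mathrm{pw}(G[H_i])\ge\mathrm{pw}(G)-C_1n\log n\qquad\text{for all } i.$$

*Proof:* Let $P=\mathrm{pw}(G)$ and $g(x)=40x\log(2x)$. For any vertex $r$, the set $V\setminus\{r\}$ is solid and has $f=1$. It is $(P-1)$-tight, because its only subset with $f=0$ is empty. So there is a largest integer $c\ge1$ for which some solid $(P-g(c))$-tight set $Z$ has $f(Z)=c$.

Fix such a set $Z$. Put $R=N(Z)$, which is 2-linked in $G$, and $P^*=P-g(2c)$. By maximality of $c$,
$$\text{every solid $P^*$-tight set has } f<2c.\tag{4}$$
If $P^*<0$, then $c\ge4$, since $g(6)<900$. In this case let $n$ be the largest power of two not exceeding $c$. As $P<g(4n)$, any $n$ singletons of $R$ form the required fan.

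Assume now that $P^*\ge0$. We apply Proposition 4 in at most $4+\log c$ successive rounds, always with $s\le6c$. We have $g(2c)-g(c)\ge18c(4+\log c)$. Therefore the hypothesis $s\le p/3$ always holds, and all parts are $P^*$-tight and satisfy (4).

*Step 1: a linked set outside the parts.* Apply Proposition 4 to $Z$ with all $m_v=4$. We find a union $Y$ of parts and a set $X\subseteq N(Y)$ such that
$$|X|\ge c/60\quad\text{and}\quad X\text{ is 3-linked in }G-Y.\tag{5}$$
Write $\rho=\rho_Z$, a subadditive function. For any union $Y$ of parts, $\rho(Y)$ is at least the number of sets $T_v$ meeting $N(Y)$. Indeed, such a set meets $N(U)$ whenever $Y\subseteq U\subseteq Z$. In particular, the union of all parts has $\rho\ge c$.

*Case 1: some part $Z_1$ has $\rho(Z_1)>c/20$.* Let $Y$ be the union of the other parts. By (4), fewer than $c/2$ of the sets $T_v$ have four vertices in $N(Z_1)$. Hence $\rho(Y)>c/2$.

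Let $(A,S,B)$ be a separation of $G$ with $N(Z_1)\cap B=N(Y)\cap A=\emptyset$. Each path from $R$ to $N(Y)$ starts in $R\setminus A$ or meets $S$. So if $|R\setminus A|\le2|S|$, Proposition 2(a) gives $\rho(Y)\le3|S|$. Otherwise $|R\setminus B|\le2|S|$, and likewise $\rho(Z_1)\le3|S|$. In both cases $|S|>c/60$.

By Menger's theorem, there are more than $c/60$ disjoint paths from $N(Z_1)$ to $N(Y)$. Stopped at their first vertex in $N(Y)$, they avoid $Y$. Since $Z_1$ is solid and $\tilde N(Z_1)$ avoids $Y$, Proposition 2(b) shows that their ends satisfy (5).

*Case 2: every part has $\rho\le c/20$.* Adding parts one at a time gives a union $Y$ with $c/20<\rho(Y)\le c/10$. Call $U\subseteq V$ *small* if $|U\cap R|\le c/2$. When $f(U)\le c/10$, the linkedness of $R$, applied to $(U,N(U),V\setminus\tilde N(U))$, gives
$$|R\cap\tilde N(U)|\le2f(U)\ \text{ if $U$ is small},\qquad |R\setminus U|\le2f(U)\ \text{ otherwise}.\tag{6}$$
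Choose a small set $U\supseteq Y$ minimizing $x=f(U)$. Subsets of $Z$ are small, so $x\le\rho(Y)\le c/10$. Each path from $R$ to $N(Y)$ starts in $\tilde N(U)$ or meets $N(U)$. Thus (6) gives $\rho(Y)\le3x$, and $x>c/60$.

We claim that $N(U)$ is 1-linked in $G-U$. Otherwise $G-U$ has a separation $(A,S,B)$ in which both $|N(U)\setminus A|$ and $|N(U)\setminus B|$ exceed $|S|$. Then
$$f(U\cup B)\le|S|+|N(U)\cap A|<x,$$
and similarly $f(U\cup A)<x$. By the choice of $U$, neither set is small. Applying (6) to both gives $|R\setminus U|\le4x<c/2$, although $U$ is small. This proves the claim.

All sets between $Y$ and $U$ are small, so $\rho_U(Y)=x$. Proposition 2 now gives $x$ disjoint paths from $N(U)$ to $N(Y)$ in $G-Y$, and their ends satisfy (5).

*Step 2: one part for each root.* Shrink $X$ so that $|X|$ is a power of two between $c/120$ and $c$, and put $n=4|X|$. Place a token on each vertex of $X$, and assign it to an adjacent part contained in $Y$.

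In the following rounds, parts without tokens are discarded and the others are replaced using Proposition 4. When a part is treated, we set $m_v=1$ unless $v$ carries one of its tokens. The sets $T_v$ used by tokens are disjoint even across different parts, since $T_v\setminus\{v\}$ lies in the part being treated.

In the first of these rounds, take $m_v=4$ at the tokens, so that $s\le5c$. Replace the token at $v$ by four tokens on distinct vertices of $T_v$, each assigned to an adjacent new part.

In each later round, treat a part with $j\ge2$ tokens by taking $m_v=\mu=\lceil4c/j\rceil$ at its tokens. Then $s\le6c$. Send a fraction $1/\mu$ of the token at $v$ through each of $\mu$ vertices of $T_v$ to an adjacent new part. By (4), each new part receives less than $2c/\mu\le j/2$ in total. By integrality of network flows, each token can be moved within its set $T_v$ and assigned to an adjacent new part, so that no new part receives more than $\lceil j/2\rceil$ tokens.

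After $\log n\le2+\log c$ such rounds, the tokens occupy distinct vertices $r_1,\dots,r_n$ and are assigned to distinct parts $Z'_1,\dots,Z'_n$. The four tokens descending from $v\in X$ lie in a connected set containing $v$. These connected sets are disjoint and avoid $\bigcup Z'_i\subseteq Y$. By (5) and Proposition 2(b), $\{r_1,\dots,r_n\}$ is 16-linked in $G-\bigcup Z'_i$.

*Step 3: the sets $H_i$.* Some component of $G[Z'_i]$ adjacent to $r_i$ has pathwidth greater than $P^*-2c$. Otherwise, sweeping these components away one after another would be a $P^*$-sweep. It would end at a set whose neighborhood lies in $N(Z'_i)\setminus\{r_i\}$, contrary to tightness.

Let $H_i$ be this component together with $r_i$. Its pathwidth exceeds $P-g(2c)-2c$, and $c\le30n$. ∎

### C. From fans to separators

Every connected graph is an *$(n,0)$-tower*. For $h\ge1$, a connected graph is an *$(n,h)$-tower* if it contains an $n$-fan in which every $H_i$ induces an $(n,h-1)$-tower. Towers are modeled on the ternary witnesses of [7], with a linked set in place of mere connectivity.

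A connected supergraph of an $(n,h)$-tower is again one. Consequently, an $(n,h)$-tower with $h\ge1$ is also an $(n,h-1)$-tower. For connected $G$, let $h_n(G)$ be the largest $h$ for which $G$ is an $(n,h)$-tower.

*Proposition 6:* Every connected graph $G$ satisfies
$$\mathrm{pw}(G)\le900+C_1\sum_n h_n(G)\,n\log n,$$
where $n$ ranges over $4,8,16,\dots$. The terms with $n>48(\mathrm{tw}(G)+1)$ vanish.

*Proof:* Use induction on $|V|$. If $\mathrm{pw}(G)\ge900$, take the fan of Proposition 5, and let $H$ be a graph $G[H_i]$ with least $h_n$. Then $h_n(G)\ge h_n(H)+1$, and $h_{n'}(G)\ge h_{n'}(H)$ for every $n'$. The inequality for $H$ therefore implies the one for $G$.

For any $n$-fan, some separation with $|S|\le\mathrm{tw}(G)+1$ has at most $2n/3$ roots on each side. Hence $n/3\le16(\mathrm{tw}(G)+1)$. ∎

The next proof expresses the size of one side of a separation as a signed sum of subtree sizes, as is done for trees in [1].

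*Proposition 7:* If $G$ is an $(n,h)$-tower with $n\ge4$, then $nh\le18\,(35\beta_{k,q}(G)+q+1)$.

*Proof:* Fix a prime divisor of $k$, and choose $M\in\{n-1,n-2\}$ not divisible by it. Write $\|z\|$ for the distance from a real number $z$ to the nearest integer, and set
$$\varphi(z)=(M-1)\sum_{i\ge1}\|z/M^i\|.$$
This function is even and subadditive. It satisfies $\varphi(z)\le|z|$, and $\varphi(M^j)\le1$ for all integers $j\ge0$.

We claim that for every $r\in V$ there is a set $W$ of $M^h$ vertices such that every separation $(A,S,B)$ satisfies
$$\varphi\big(|W\cap A|-[r\in A]M^h\big)\le17\big(2|S|-[r\in S]\big),\tag{7}$$
where brackets denote indicators. For $h=0$, take $W=\{r\}$.

For $h\ge1$, number the fan so that a shortest path from $r$ to $\bigcup H_i$ ends in $H_n$. Let $J=G-\bigcup_{i\le M}(H_i\setminus\{r_i\})$. The $n$ roots are 16-linked in $J$, so they lie in one component of $J$. This component also contains $r$, and $r\notin H_1\cup\dots\cup H_M$.

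For $i\le M$, let $W_i$ be given by induction for $G[H_i]$ and $r_i$. Put $W=\bigcup_{i\le M}W_i$. If exactly $\nu$ of $r_1,\dots,r_M$ lie in $A$, the argument of $\varphi$ in (7) equals
$$\sum_{i\le M}\big(|W_i\cap A|-[r_i\in A]M^{h-1}\big)+\big(\nu-[r\in A]M\big)M^{h-1}.$$
Let $x=|S\cap V(J)|$. If $x=0$, the last term is zero. Otherwise $\min(\nu,M-\nu)\le16x$, so $\varphi$ is at most $16x+1\le17x$ on that term. The left side of (7) is thus at most
$$17\Big(x+\sum_{i\le M}\big(2|S\cap H_i|-[r_i\in S]\big)\Big).$$
The expression in parentheses counts each vertex of $S$ at most twice, and $r$ at most once. This proves (7). In particular, $\varphi(|W\cap A|)\le34|S|+1$.

Now let $S$ be a minimum balanced separator for $W$, and let $0\le t<k$. Consider the $k$ unions of $t$ cyclically consecutive classes. On average they contain $t|W\setminus S|/k$ vertices of $W$, and successive counts differ by at most $q$. So one of these unions, $A$, has $|W\cap A|$ within $q+|S|$ of $tM^h/k$. Hence
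$$\varphi(tM^h/k)\le35|S|+q+1.\tag{8}$$

Choose $t$ uniformly at random. For $1\le i\le h$, the integer $k$ does not divide $M^{h-i}$. Thus $tM^{h-i}/k$ is uniform, modulo 1, on the multiples of $1/k'$ for some $k'\ge2$. The mean of $\|tM^{h-i}/k\|$ is $1/4$ for even $k'$, and $(1-k'^{-2})/4\ge2/9$ for odd $k'$. The left side of (8) therefore has mean at least $2h(M-1)/9\ge nh/18$. ∎

*Proposition 8:* Inequalities (1) hold for every graph $G$ and all $k\ge2$, $q\ge0$.

*Proof:* The upper bound is Proposition 1. Neither $\beta_{k,q}$ nor $\mathrm{tw}$ increases on passing to a component of maximum pathwidth, so we may assume that $G$ is connected. Substitute Proposition 7 into Proposition 6. The sum of $\log n$ over the powers of two up to $48(\mathrm{tw}(G)+1)$ is $O(\log^2(\mathrm{tw}(G)+2))$. ∎

## IV. A polylogarithmic gap

We now build graphs in which every branch is expensive to sweep, but different branches are expensive at different scales. A set of prescribed size can then be assembled by using the cheapest branch at each scale.

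### A. Construction

Fix an integer $d\ge4$, and put
$$\sigma=2^d,\quad L=\sigma^2,\quad m=\lfloor\sigma/d\rfloor,\quad \ell_j=L^{2\sigma j},\quad z_j=16\ell_j/\sigma,\quad D=\ell_{m+1}.$$
Note that $4\sigma^2\le\log D\le8\sigma^2$. The following is a standard random coding bound, of the kind used for list decoding from deletions (see [8]).

*Proposition 9:* For each $j\ge1$, there is a list of $2^{z_j}$ words of length $\ell_j$ over $\{1,\dots,\sigma\}$, no $d$ entries of which have a common subsequence of length $z_j$.

*Proof:* Write $z=z_j$ and choose the words uniformly and independently. The probability of failure is at most
$$2^{zd}\binom{\ell_j}{z}^d\sigma^{-z(d-1)}\le(e/4)^{zd}<1.\qquad∎$$

For $1\le j\le m$, the *$j$-piece* of a word $a_1\dots a_{\ell_j}$ is a rooted tree whose non-leaf levels are grouped into $\ell_j$ consecutive *bands*. Band $i$ has $L^{a_i}$ levels, and each of its nodes has $D/(\ell_jL^{a_i})$ children.

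Start with one 1-piece. For $j<m$, make each leaf of each $j$-piece the root of a $(j+1)$-piece. The non-leaf nodes of the $j$-pieces form *layer $j$*.

At most $2\ell_j/L^\sigma$ levels lie above layer $j$. So the logarithm of the number of $j$-pieces is at most $16\sigma^2\ell_j/L^\sigma\le z_j$. We may therefore give all $j$-pieces different entries of the list of Proposition 9, and we do so.

Let $c(x)$ be the number of children of a non-leaf node $x$. It is a power of $L$ between $L$ and $D/L$. It determines both the layer of $x$ and the letter of its band. Along any root-leaf path, the numbers $c(x)$ sum to $D/\ell_j$ in each band of layer $j$, and to $D$ in each layer.

Let $G_d$ be obtained from this tree by joining every two siblings. It is the line graph of the same tree with an extra edge above the root. Let $V_x$ consist of $x$ and its descendants. All edges leaving $V_x$ are incident with $x$.

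*Proposition 10:* $mD/4\le\mathrm{pw}(G_d)\le mD$.

*Proof:* For each leaf, in depth-first order, form a bag from the root and the children of all proper ancestors of that leaf. This is a path decomposition of width $mD$.

For the lower bound, take a path decomposition of $G_d[V_x]$. For each child $y$ of $x$, choose a bag with more than $\mathrm{pw}(G_d[V_y])$ vertices of $V_y$, and order the children by the positions of these bags. Pair $\lfloor(c(x)-1)/2\rfloor$ children before the median child with as many after it. For each pair $y,y'$, the connected set $V_y\cup V_{y'}$ meets the median bag. Hence
$$\mathrm{pw}(G_d[V_x])\ge c(x)/4+\min_y\mathrm{pw}(G_d[V_y]),$$
and the result follows by induction. ∎

### B. Small separators

*Proposition 11:* The graph $G_d$ is $36D$-divisible.

*Proof:* Fix $W$ and an integer $0<a<|W|$. Call $w(x)=|W\cap V_x|$ the *weight* of $x$.

*Step 1: a coarse cut.* Let $\theta\ge0$ be the least integer such that $U=\{x:w(x)>\theta\}$ does not contain $2d+1$ nodes with disjoint sets $V_x$. If $\theta\ge1$, there are $2d+1$ disjoint sets $V_u$ with $w(u)\ge\theta$. In all cases, $U$ is a subtree that contains the root and has at most $2d$ leaves.

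List the nodes in preorder, visiting children outside $U$ first. The list splits into *segments*: single nodes of $U$, and sets $V_y$ where $y\notin U$ has its parent in $U$. A *prefix* is a union of initial segments.

Let $y$ be the first node outside a prefix. Every edge leaving the prefix lies in the clique formed by a proper ancestor $x$ of $y$ and the children of $x$. By the visiting order, either $x$ is the parent of $y$, or $x$ has two children in $U$. There are at most $2d$ such nodes. Their children cover these edges, and number at most $2dD/L\le D$.

We are done if some prefix has exactly $a$ vertices of $W$. Otherwise the count jumps over $a$ at a segment $V_y$ with $2\le w(y)\le\theta$. At most one of the $2d+1$ sets $V_u$ meets $V_y$. So $d$ of them, $V_{u_1},\dots,V_{u_d}$, lie on the same side of $V_y$ in the list.

If they lie after $V_y$, we add a set $Y'\subseteq\bigcup V_{u_i}$ to the prefix ending just before $V_y$. If they lie before $V_y$, we remove such a set from the prefix ending with $V_y$. Either way, $Y'$ must contain a prescribed number $b$ of vertices of $W$, where $0<b<\theta$. It suffices to construct $Y'$ as a union of at most $35D$ sets $V_x$.

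*Step 2: the correction.* Start with $Y'=\emptyset$ and pointers $x_i=u_i$, and let $b$ denote the remaining demand. We maintain $x_i\in V_{u_i}$, $w(x_i)>b$ and $V_{x_i}\cap Y'=\emptyset$. While $b>0$, perform the following round.

1. Move each pointer down to a child of weight greater than $b$, for as long as one exists.
2. Sort the children of each $x_i$ by non-increasing weight. Let $\gamma_i$ be the length of the longest initial run of total weight at most $b$.
3. Choose $i$ minimizing $\gamma_i$. Add the sets $V_x$ of this run to $Y'$, and subtract their weight from $b$. If $b$ is still positive, move $x_i$ to the next child in the sorted order.

The *cost* of the round is $\gamma=\min_i\gamma_i$. The positions of the pointers in a round are those after item 1.

At these positions, the children of $x_i$ have total weight at least $w(x_i)-1\ge b$, and each has weight at most $b$. Since the run consists of the heaviest children,
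$$1\le\gamma_i\le\frac{c(x_i)\,b}{w(x_i)-1}.$$
If demand remains after item 3, the next child exists. Its weight exceeds the new demand and is at most the amount just subtracted. So the invariant is preserved, and $b$ is at least halved in each round. Consequently, the successive rounds in which a given pointer is at $x$ cost at most
$$c(x),\quad c(x)/2,\quad c(x)/4,\quad\dots\tag{9}$$

*Step 3: the total cost.* Call a round *cheap* if $\gamma\le c(x_i)/L$ for some $i$, and charge it to that node $x_i$. By (9), a node $x$ is charged at most $c(x)(\log L+2)/L$. Each pointer follows a downward path, so the cheap rounds cost at most $dmD(2d+2)/L\le D$ in total.

In every other round, $\gamma\le c(x_i)<L\gamma$ for all $i$. The numbers $c(x_i)$ are then equal, so all pointers are in the same layer and read the same letter. Call these rounds *aligned*.

Let $j_0$ be the deepest layer containing some $u_i$. No aligned round occurs above layer $j_0$, and those in layer $j_0$ cost at most $2D$ by (9).

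In a layer $j>j_0$, the pointers run through $d$ different $j$-pieces. Select the first aligned round of this layer. Then repeatedly select the next aligned round of the layer in which every pointer has left the band it occupied at the previous selection. The selected rounds spell a common subsequence of $d$ entries of the list, so there are fewer than $z_j$ of them.

In every aligned round of the layer, some pointer is in the same band as at the latest selection. By (9), the rounds that one pointer spends in one band cost at most $2D/\ell_j$. The aligned rounds of layer $j$ therefore cost at most
$$z_j\cdot d\cdot 2D/\ell_j=32dD/\sigma\le32D/m.$$
The total cost is at most $D+2D+32D=35D$. ∎

*Proposition 12:* The graphs $G_d$ have unbounded pathwidth and satisfy (2) for all $k\ge2$, $q\ge0$.

*Proof:* Let $p=\mathrm{pw}(G_d)$. Propositions 1, 10 and 11 give $\beta_{k,q}(G_d)\le k(108D+1)=O(kp/m)$. Moreover $\log p=\Theta(\sigma^2)$, so
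$$m=\Theta(\sigma/d)=\Theta\big(\sqrt{\log p}/\log\log p\big).\qquad∎$$

## V. Conclusion

Replacing an upper bound on the sides by an additive balance constraint changes the parameter that governs worst-case separators from treewidth to pathwidth. For fixed $k$ and $q$, the quantities $\beta_{k,q}+1$ and $\mathrm{pw}+1$ agree up to a constant factor on every class of bounded treewidth. On graphs of pathwidth $p$, the ratio $p/(\beta_{k,q}+1)$ is always $O(\log^2p)$, and it reaches $\Omega(\sqrt{\log p}/\log\log p)$ for infinitely many $p$. We have not determined the exact exponent of the logarithm, which lies between $1/2$ and $2$.
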